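# Markdown Pricing Under Arbitrary Demand: The Minimax Regret Is $T/e^2$

Claude

*Autonomous unpublished manuscript*

We study a seller who must learn an unknown demand curve over $T$ rounds and may never raise the price. Jia, Li and Ravi (2021) and Chen (2021) showed that the optimal regret is $\tilde\Theta(T^{3/4})$ when the revenue function is Lipschitz and unimodal, and that it becomes linear without unimodality. We determine the optimal regret when mean demand is only known to be non-increasing in price.

With prices and demands in $[0,1]$, every markdown policy has worst-case regret at least $T/e^2$, and a deterministic sales-quota rule has regret at most $T/e^2+O(\log T)$. The best guarantee previously available was $T/e$, from prior-free pricing without any learning. With $I\le T$ units of inventory, the minimax regret against the best fixed price is $I/e^2+O(\sqrt I)$. Finally, we find the exact trade-off between the leading constants of a policy's regret on unimodal instances and on arbitrary ones.

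*Key words:* markdown pricing; minimax regret; demand learning; prophet inequalities

## 1. Introduction

A seller who can only mark down learns the demand curve from the top, and each price she leaves is gone for good. Jia, Li and Ravi (2021) and, independently, Chen (2021) showed that she can still earn nearly the optimal revenue. She lowers the price slowly and stops once revenue has visibly declined.

This approach depends on unimodality, which makes a decline a certificate that the best price has been passed. Unimodality fails in very simple markets. If there are two customer segments with different valuations, revenue falls below the higher valuation and jumps up at the lower one. A seller who stops at the first decline never meets the second segment.

Both papers prove that regret is linear once unimodality is dropped, and go no further. But linear regret could mean a small loss or the loss of nearly everything. Nor is it clear that sales data improve the worst case at all, since they describe only the current price and prices already given up. We therefore ask: **How much must a markdown seller lose when the demand curve is arbitrary, and which policy loses no more?**

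Without data, the answer is $1/e$ per round (Bergemann and Schlag 2008). With data and unrestricted prices, the loss per round vanishes (Kleinberg and Leighton 2003). We show that with data and markdowns only, it is $1/e^2$.

### 1.1. Our Contributions

1. **An Optimal Policy:** The *Sales Quota* policy has regret $T/e^2+O(\log T)$ on every non-increasing demand curve (Theorem 1). It uses no demand estimates, price grid or confidence intervals. With $I$ units of inventory, a rescaled version has regret $I/e^2+O(\sqrt I)$ for every $T\ge I$ (Theorem 2).

2. **A Matching Lower Bound:** For every $T$, each markdown policy, randomized or not, has worst-case regret at least $T/e^2$ (Theorem 3). The proof constructs a random staircase demand curve whose revenue is a martingale as the price falls.

3. **The Cost of Relying on Unimodality:** Suppose the seller expects revenue to be unimodal but wants regret at most $bT$ if she is wrong. Her optimal regret on unimodal instances is then $A(b)T$ up to lower-order terms, for an explicit function $A$ (Theorem 4). In particular, sublinear regret on unimodal instances forces regret $(1-o(1))T$ on some other instance.

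Section 2 gives the model, the policy and the main results. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the trade-off, and Section 6 concludes.

### 1.2. Previous Work

Table 1 places our main result among the closest earlier ones.

| | Policies | Instances | Regret |
|---|---|---|---|
| Kleinberg and Leighton (2003) | unrestricted | arbitrary valuations | $\tilde O(T^{2/3})$ |
| Jia et al. (2021), Chen (2021) | markdown | Lipschitz, unimodal | $\tilde\Theta(T^{3/4})$ |
| Bergemann and Schlag (2008) | no use of data | arbitrary valuations | $T/e$ |
| **This work** | markdown | any non-increasing demand | $T/e^2+O(\log T)$ |

*Table 1. Regret with unlimited inventory.*

**Learning with Monotone Prices:** Our model and benchmark are those of Jia et al. (2021), and Section 5 uses their Uniform Elimination policy as a subroutine. Sublinear regret is also known for parametric demand (Jia et al. 2023) and under smoothness and curvature conditions (Salem et al. 2021). Chen (2021) proves a lower bound of $T/4$ for general Lipschitz rewards. Those rewards need not come from a non-increasing demand curve, so his bound is consistent with Theorem 1.

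**Prior-Free Pricing:** Bergemann and Schlag (2008) draw one price with density $1/x$ on $[1/e,1]$. Holding that price for $T$ rounds is a markdown policy with regret at most $T/e$. To our knowledge this was the best guarantee for our problem. Eren and Maglaras (2010) and Caldentey et al. (2017) study related robust price paths.

**Online Trading and Prophet Inequalities:** Dividing a fixed amount of time among irrevocable prices resembles one-way trading, and our policy is in the spirit of the threat-based rules of El-Yaniv et al. (2001). Using martingales as hard instances is a standard idea from prophet inequalities. Hill and Kertz (1983) obtain the sharp additive gap $1/e$ for arbitrary $[0,1]$-valued sequences, and Allaart (2006) treats discounted sequences. Here revenue is a falling price times a *non-decreasing* demand, which requires a different martingale and gives a different constant. Schlag and Zapechelnyuk (2021) study robust search with discounting and recall, under a ratio criterion.

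## 2. Model

In each round $t=1,\dots,T$, with $T\ge2$, the seller posts a price $x_t\in[0,1]$. She then observes a demand $d_t\in[0,1]$, drawn independently from a distribution that depends only on $x_t$ and has mean $D(x_t)$. She starts with inventory $I\ge1$ and earns $x_t$ per unit sold while it lasts. A *markdown policy* is a possibly randomized policy with $x_1\ge\dots\ge x_T$.

The revenue function is $R(x)=xD(x)$. We write
$$n=\min\{I,T\},\qquad \rho=n/T.$$
If $I\ge T$, the inventory never binds, and we call it infinite.

**Definition 1 (Regret).** The regret of a policy $\mathcal A$ on an instance is the supremum expected revenue of a fixed price, minus the expected revenue of $\mathcal A$. Its supremum over a family $\mathcal F$ of instances is denoted $\mathrm{Reg}(\mathcal A,\mathcal F,I)$.

With infinite inventory the benchmark is $T\sup_xR(x)$. All constants hidden in $O(\cdot)$ are absolute.

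### 2.1. Assumptions on the Demand Function

We assume only that $D$ is non-increasing, and we let $\mathcal D$ be the family of all such instances. It includes buyers with i.i.d. valuations from any distribution on $[0,1]$. Let $\mathcal U\subset\mathcal D$ be the instances whose revenue function is unimodal. Neither family requires continuity.

### 2.2. Our Policy

For $f\in[0,1]$, the fraction of the horizon that has elapsed, define
$$Y(f)=\begin{cases}e^{ef-2},& f\le 1/e,\\ f,& f\ge 1/e,\end{cases}\qquad\quad J(f)=\int_f^1\frac{du}{Y(u)}=\begin{cases}e^{1-ef},& f\le 1/e,\\ \ln(1/f),& f\ge 1/e.\end{cases}$$
Let $w(f)=Y'(f)=\min\{1,e^{ef-1}\}$ and $Y_t=nY(t/T)$.

The policy keeps an account, equal to a fictitious credit plus the revenue earned so far.

> **Algorithm 1. Sales Quota Policy** $\mathrm{SQ}(b,x_1)$.
>
> 1. Input: a credit $b\in[e^{-2},1]$ and an initial price $x_1\in(0,1]$. Set $Z_0=bn$.
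> 2. For $t=1,\dots,T$, while inventory lasts:
>    - Post $x_t$ and observe $d_t$.
>    - Set $Z_t=Z_{t-1}+x_td_t$ and $x_{t+1}=\min\{x_t,\ Z_t/Y_t\}$.

We abbreviate $\mathrm{SQ}(e^{-2},1)$ to $\mathrm{SQ}$.

To explain the name, put $q_t=Y_t-Y_{t-1}$ and $H_t=Z_t/x_{t+1}-Y_t\ge0$. Since $Z_t/x_t=Y_t+H_{t-1}+d_t-q_t$, the update is equivalent to
$$H_t=(H_{t-1}+d_t-q_t)^+,\qquad u_t=(q_t-d_t-H_{t-1})^+,\qquad x_{t+1}=x_t\Big(1-\frac{u_t}{Y_t}\Big).\tag{1}$$
Thus each round has a sales quota $q_t$, which rises from about $\rho/e$ to $\rho$. Sales above quota are banked in $H_t$. A shortfall $u_t$ that the bank cannot cover causes a proportional markdown. No single markdown exceeds $q_t/Y_t\le e^2/T$.

For intuition, take $n=T$ and suppose the price reaches $p$ at time $fT$, where $D(p)=\theta$. The account then holds about $pTY(f)$. If markdowns continue, it grows at relative rate at least $\theta/Y$, and so ends above $pTY(f)e^{\theta J(f)}$. The curve $Y$ is chosen so that this is always at least $p\theta T$. The seller then falls short of price $p$ only by the credit she never earned, which is $T/e^2$.

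### 2.3. Our Results

**Theorem 1 (Upper Bound, Infinite Inventory).**
$$\mathrm{Reg}(\mathrm{SQ},\mathcal D,\infty)\le T/e^2+O(\log T).$$

**Theorem 2 (Upper Bound, Finite Inventory).** *For $1\le I\le T$,*
$$\mathrm{Reg}(\mathrm{SQ},\mathcal D,I)\le I/e^2+O(\sqrt I).$$

**Theorem 3 (Lower Bound).** *For all $T$ and $I$, every markdown policy $\mathcal A$ satisfies*
$$\mathrm{Reg}(\mathcal A,\mathcal D,I)\ge \min\{I,T\}/e^2.$$
*If demands are required to be Bernoulli, the bound is unchanged for $I\ge T$, and it decreases by at most $\sqrt I/2$ otherwise.*

## 3. Proof of Upper Bounds

We first record the properties of $Y$ that we need.

**Lemma 1.**

*(a) $Y$ is convex, increases from $e^{-2}$ to $1$, and satisfies $Y(f)\le e^{-2}+f$.*

*(b) With $w=w(f)$, we have $Y(f)=wf+\frac we\ln\frac1w$.*

*(c) Let $\ell$ be affine with slope $\theta\in[0,1]$, and let $\varphi=\ell e^{\theta J}$. Then $\varphi'=\theta e^{\theta J}(1-\ell/Y)$. If $\ell(f_0)\ge Y(f_0)$, then $\varphi\ge\theta$ on $[f_0,1]$.*

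*Proof.* Parts (a) and (b) and the formula for $\varphi'$ are direct computations. The maximum of $\theta e^{-\theta J(f)}$ over $\theta\in[0,1]$ is $1/(eJ(f))$ if $J(f)\ge1$, and $e^{-J(f)}$ otherwise. In both cases it equals $Y(f)$, so $Ye^{\theta J}\ge\theta$.

Since $\ell-Y$ is concave, the set $\{f\ge f_0:\ell(f)\ge Y(f)\}$ is an interval $[f_0,f_1]$. On this interval $\varphi\ge Ye^{\theta J}\ge\theta$, and to its right $\varphi'\ge0$. $\square$

The next lemma, proved in Section 3.3, makes the intuition of Section 2.2 precise. An *uncapped run* follows the recursion of Algorithm 1 for all $T$ rounds, ignoring stock-outs.

**Lemma 2 (Growth of the Account).** *Consider an uncapped run started after round $\tau$ from $Z_\tau=Z$ and $x_{\tau+1}=x\in(0,1]$, where $xY_\tau\le Z\le n$. Suppose $D(x)\ge\rho\theta$ for some $\theta\in[0,1]$, and let*
$$V=\min_{\tau/T\le f\le1}\big(Z+nx\theta(f-\tau/T)\big)e^{\theta J(f)}.$$
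*Then $V\ge nx\theta$, and:*

*(a) if $n=T$, then $\mathbb E Z_T\ge V-O(\log T)$;*

*(b) for every $n$, we have $n\,\mathbb E x_{T+1}\ge nx\theta-O(\sqrt n)$.*

### 3.1. Infinite Inventory: Proof of Theorem 1

Theorem 1 is the case $b=e^{-2}$, $x_1=1$ of the following lemma.

**Lemma 3.** *With infinite inventory, $\mathrm{SQ}(b,x_1)$ has expected revenue at least $TR(p)-bT-O(\log T)$ for every $p\in(0,x_1]$.*

*Proof.* The revenue is $Z_T-bT$. Let $\tau$ be the first $t\in\{0,\dots,T\}$ with $x_{t+1}\le p$. If there is none, then $Z_T\ge Tx_{T+1}>Tp\ge TR(p)$.

Otherwise $x_{\tau+1}\ge p-e^2/T$, by the bound on a single markdown. Also $Z_\tau\le n$, because either $\tau=0$, or a markdown has just occurred and $Z_\tau=x_{\tau+1}Y_\tau$. Condition on the history through round $\tau$, and apply Lemma 2(a) with $\theta=D(p)\le D(x_{\tau+1})$. The conditional mean of $Z_T$ is at least $TR(p)-O(\log T)$. $\square$

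### 3.2. Finite Inventory: Proof of Theorem 2

Here $n=I$. Fix $p\in(0,1]$ and let $\theta=\min\{1,D(p)/\rho\}$. The fixed price $p$ earns at most $p\min\{I,TD(p)\}=np\theta$ in expectation.

Couple the policy with its uncapped run. If inventory runs out, the policy has sold $n$ units at prices of at least $x_{T+1}$. If it does not, the revenue is $Z_T-n/e^2$, and $Z_T\ge nx_{T+1}$. In both cases the revenue is at least $nx_{T+1}-n/e^2$.

Define $\tau$ as in Lemma 3. If it does not exist, then $nx_{T+1}>np\ge np\theta$. If it does, then as before $x_{\tau+1}\ge p-e^2/T$ and $Z_\tau\le n$. By Lemma 2(b), the conditional mean of $nx_{T+1}$ is at least $np\theta-O(\sqrt n)$. $\square$

### 3.3. Proof of Lemma 2

The bound $V\ge nx\theta$ is Lemma 1(c) with $\ell(f)=Z/(nx)+\theta(f-\tau/T)$. The remaining claims are trivial if $\tau=T$, so assume $\tau<T$. Put $\mu=\rho\theta$ and $v=\mu(1-\mu)$.

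We use two standard facts about a random walk $(N_k)$ with $N_0=0$ and i.i.d. centered steps of variance $v$:
$$\mathbb E\max_{0\le k\le T}N_k\le2\sqrt{vT},\qquad \mathbb E\sup_{k\ge0}(N_k-\kappa k)\le\frac{v}{2\kappa}\quad(\kappa>0).\tag{2}$$
The first follows from Doob's $L^2$ inequality. The second is due to Kingman (1962).

**Step 1: Reduction to Bernoulli demand.** Round $t$ updates the state by
$$\Phi_t(z,p;\xi)=\big(z+p\xi,\ \min\{p,(z+p\xi)/Y_t\}\big),$$
where $\xi$ is the demand. For fixed $\xi$, both coordinates are concave and non-decreasing in $(z,p)\in[0,\infty)^2$. For fixed $(z,p)$, both are concave and non-decreasing in $\xi$.

Let $W_T(z,p)$ be either $z$ or $p$, and define
$$W_{t-1}(z,p)=\mu\, W_t(\Phi_t(z,p;1))+(1-\mu)\,W_t(\Phi_t(z,p;0)).$$
By backward induction, each $W_t$ is concave and non-decreasing. Hence $\xi\mapsto W_t(\Phi_t(z,p;\xi))$ is non-decreasing and lies above its chord on $[0,1]$.

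All remaining prices are at most $x$, so all remaining demands have conditional mean at least $\mu$. Therefore $W_t(Z_t,x_{t+1})$ is a submartingale. Its initial value is the mean of its final value under i.i.d. Bernoulli($\mu$) demands. We may thus assume that the demands are i.i.d. Bernoulli($\mu$).

**Step 2: Bounding the shortfall and the bank.** For $t\ge\tau$, let
$$S_t=H_\tau+\sum_{r=\tau+1}^t(d_r-q_r),\qquad U_t=\sum_{r=\tau+1}^tu_r.$$
Recursion (1) is the queueing recursion of Lindley (1952). By induction,
$$U_t=\max\Big\{0,\max_{\tau\le r\le t}(-S_r)\Big\},\qquad H_t=S_t+U_t,\qquad x_{t+1}\ge x-\frac{e^2U_t}{n}.\tag{3}$$

Let $m_t=\mathbb ES_t$ and $N_t=S_t-m_t$. Since $Y$ is convex, $m_t$ is concave in $t$. Also $m_\tau\ge0$. So there is an $s\in\{\tau,\dots,T\}$ such that $m_t\ge0$ exactly when $t\le s$.

For $t>\tau$, put $\kappa_t=m_t/(t-\tau)$. Concavity and $m_\tau\ge0$ give, for $\tau\le r\le t$,
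$$m_r\ge(r-\tau)\kappa_t,\qquad\text{equivalently}\qquad m_t-m_r\le(t-r)\kappa_t.$$
Substituting into (3),
$$U_t\le\max_{\tau\le r\le t}\big(-N_r-(r-\tau)\kappa_t\big),\qquad H_t\le\max_{\tau\le r\le t}\big(N_t-N_r+(t-r)\kappa_t\big).$$
Let $\varepsilon_t=\min\{2\sqrt{vT},\ v/(2|\kappa_t|)\}$, omitting the second term if $\kappa_t=0$. Apply (2) to the negated walk and to the time-reversed walk. This gives
$$\mathbb EU_t\le\varepsilon_t\quad(\tau<t\le s),\qquad\quad \mathbb EH_t\le\varepsilon_t\quad(s<t\le T).\tag{4}$$

**Step 3: Growth of the account.** Let $\sigma=\min\{s+1,T\}$. We have $\mathbb EZ_{t+1}=\mathbb EZ_t+\mu\,\mathbb Ex_{t+1}$ and $\mu/n\le1/T$. By (3) and (4),
$$\mathbb EZ_\sigma\ge Z+\mu x(\sigma-\tau)-\frac{e^2}{T}\sum_{\tau<t<\sigma}\varepsilon_t.$$
For $\sigma\le t<T$, we have $t>s$ and $x_{t+1}Y_t=Z_t-x_{t+1}H_t\ge Z_t-H_t$. Hence
$$\mathbb EZ_{t+1}\ge\Big(1+\frac{\mu}{Y_t}\Big)\mathbb EZ_t-\frac{e^2}{T}\varepsilon_t.$$

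Since $\mu/Y_t\le e^2/T$, every partial product of the factors $1+\mu/Y_t$ is $O(1)$. Since $Y$ is increasing, $\sum_{t=\sigma}^{T-1}\mu/Y_t\ge\theta J(\sigma/T)$. By $\ln(1+y)\ge y-y^2/2$, the full product is therefore at least $e^{\theta J(\sigma/T)}-O(1/T)$. Finally, $Z+\mu x(\sigma-\tau)\le2n$. Combining these facts,
$$\mathbb EZ_T\ge V-O\Big(1+\frac1T\sum_{t>\tau}\varepsilon_t\Big).\tag{5}$$

**Step 4: Proof of (b).** We have $\varepsilon_t\le2\sqrt n$ for all $t$. If $s=T$, then (3) and (4) give $n\,\mathbb Ex_{T+1}\ge nx-2e^2\sqrt n$. If $s<T$, then (4) and (5) give
$$n\,\mathbb Ex_{T+1}\ge\mathbb EZ_T-\mathbb EH_T\ge V-O(\sqrt n).$$

**Step 5: Proof of (a).** Now $n=T$. Put $\lambda=1-\theta$, so that $v\le\lambda$. If $\lambda=0$, every $\varepsilon_t$ vanishes and (5) suffices. Otherwise, let $f_0=\tau/T$ and $a=1-w\ge0$. Then
$$\kappa_t=\gamma(t/T)-\lambda,\qquad\text{where}\qquad \gamma(f)=\frac{H_\tau/T+\int_{f_0}^fa}{f-f_0}.$$
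Wherever $a>0$, we have $a'=-ew\le-1\le-a$. So $e^fa(f)$ is non-increasing. With $\Delta=f-f_0\in(0,1]$, it follows that
$$\gamma(f)\ge a(f)\,\frac{e^\Delta-1}{\Delta}\ge a(f)\Big(1+\frac\Delta2\Big),$$
and therefore
$$\gamma'(f)=\frac{a(f)-\gamma(f)}{\Delta}\le-\frac{\gamma(f)}{2+\Delta}\le-\frac{\gamma(f)}3.$$

For $\tau<t<s$, the bound $\gamma(s/T)\ge\lambda$ now gives
$$\kappa_t\ge\lambda\big(e^{(s-t)/3T}-1\big)\ge\frac{\lambda(s-t)}{3T}.$$
For $t>s+1$, the bound $\gamma((s+1)/T)<\lambda$ gives
$$|\kappa_t|\ge\lambda\big(1-e^{-(t-s-1)/3T}\big)\ge\frac{\lambda(t-s-1)}{4T}.$$
Thus $\varepsilon_t\le2T/j$ whenever $t$ is at distance $j\ge1$ from $\{s,s+1\}$. The at most two remaining terms are each at most $2\sqrt T$. Hence $\sum_t\varepsilon_t=O(T\log T)$, and (5) completes the proof. $\square$

## 4. Proof of Lower Bound (Theorem 3)

The only property of markdown policies that we use is that they cannot see below the current price.

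**Definition 2 (Non-Anticipating Rule).** A measurable map $X$ from demand curves to $[0,1]$ is *non-anticipating* if $X(D')=X(D)$ whenever $D'=D$ on $[X(D),1]$.

Given a curve $D$, generate demands either as $d_t=\rho D(x_t)$ or as $d_t=\mathbf 1\{\omega_t\le\rho D(x_t)\}$, where the $\omega_t$ are independent and uniform on $[0,1]$. Fix the $\omega_t$ and the policy's internal randomness, and hold the price constant after a stock-out. Then each $x_t$ is a non-anticipating rule. Indeed, all earlier prices lie in $[x_t,1]$, so by induction on the rounds, $D$ and $D'$ produce the same history.

**Definition 3 (Random Staircase).** For $\theta\in(0,1)$ and $u\in[0,1]$, let
$$h_\theta(u)=\frac1{\max\{1-u,\theta\}},\qquad g_\theta(u)=\exp\Big(u-\int_0^uh_\theta\Big).$$
Given $y,\theta\in(0,1]$, start from $(y_0,\theta_0)=(y,\theta)$. At stage $k$, stop if $\theta_k=1$. Otherwise draw an independent exponential variable $E_k$ of mean $1$. Stop if $E_k\ge1$, and otherwise set
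$$y_{k+1}=y_k\,g_{\theta_k}(E_k),\qquad\theta_{k+1}=\theta_k\,h_{\theta_k}(E_k).$$
Let $K$ be the last stage. The *$(y,\theta)$-staircase* is the function on $[0,y]$ that equals $\theta_k$ on $(y_{k+1},y_k]$ for $k<K$, and $\theta_K$ on $[0,y_K]$.

Each stage is the last with probability at least $1/e$, so $K$ is almost surely finite. The function $g_\theta$ decreases strictly from $1$ to $\theta$, and $1\le h_\theta\le1/\theta$. So the staircase is non-increasing in price and takes values in $[\theta,1]$.

**Lemma 4 (Key Lemma).** *Let $D$ equal a fixed non-increasing function with values in $[0,\theta]$ on $(y,1]$, and the $(y,\theta)$-staircase on $[0,y]$. Then:*

*(a) $\mathbb E\sup_xR(x)\ge y\theta\big(1+\frac1e\ln\frac1\theta\big)$.*

*(b) If a non-anticipating rule $X$ is at most $y$ on every realization of $D$, then $\mathbb E[XD(X)]\le y\theta$.*

*Proof of Theorem 3.* Let $D$ be the $(1,1/e)$-staircase, and let the mean demand be $\rho D$. By Lemma 4(b), the policy's expected revenue is at most $T\rho/e=n/e$.

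With deterministic demands, no fixed price loses a sale to the inventory limit. By Lemma 4(a), the benchmark then has mean at least $n(1/e+1/e^2)$. The average regret, and hence the worst-case regret, is at least $n/e^2$.

The same argument applies to Bernoulli demands when $I\ge T$. When $I<T$, the total demand $B$ at a fixed price has mean and variance at most $I$. The benchmark therefore falls by at most $\mathbb E(B-\mathbb EB)^+\le\sqrt I/2$. $\square$

### 4.1. Proof of the Key Lemma 4

Both parts are trivial if $\theta=1$. Let $\theta<1$, and write $g=g_\theta$ and $h=h_\theta$. Since $e^{-u}g(u)=\exp(-\int_0^uh)$,
$$e^{-u}g(u)+\int_0^ue^{-r}g(r)h(r)\,dr=1\qquad(0\le u\le1).\tag{6}$$

**Part (a).** Let $\psi(\theta)=1+\frac1e\ln\frac1\theta$. By (6) at $u=1$, we have $\int_0^1e^{-u}gh\,du=1-\theta/e$. For $u\le1-\theta$ we have $e^{-u}g(u)h(u)=1$. For $u\ge1-\theta$ we have $\psi(\theta h(u))=1$. Therefore
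$$\frac1e+\int_0^1e^{-u}g(u)h(u)\,\psi(\theta h(u))\,du=\frac1e+1-\frac\theta e+\frac1e\int_0^{1-\theta}\ln\frac{1-u}{\theta}\,du=\psi(\theta),$$
because the last integral equals $\ln(1/\theta)-1+\theta$.

Consider the process that equals $y_k\theta_k\psi(\theta_k)$ at the start of stage $k$, and equals $y_K\theta_K$ once the construction has stopped. The identity above, together with $\psi(1)=1$, shows that this bounded process is a martingale. Hence $\mathbb ER(y_K)=\mathbb E[y_K\theta_K]=y\theta\psi(\theta)$.

**Part (b).** First force the construction to stop by stage $k$. We prove the claim by induction on $k$, for all $y$, $\theta$ and fixed upper parts at once. For $k=0$, we have $XD(X)=X\theta\le y\theta$.

For $k\ge1$, let $D^0$ be the realization that stops at stage $0$, and let $\xi=X(D^0)\le y$. Choose $u\in[0,1]$ with $yg(u)=\max\{\xi,y\theta\}$. Apart from the null event $E_0=u$, there are two cases.

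- If $E_0>u$, then either there is no step or $y_1<\xi$. So $D=D^0$ on $[\xi,1]$, and $X(D)=\xi$. The revenue is $\xi\theta\le y\theta g(u)$.
- If $E_0<u$, then $y_1>\xi$. We must have $X(D)\le y_1$. Otherwise $D=D^0$ on $[X(D),1]$, which would give $\xi=X(D)>y_1$. By induction, the expected revenue given $E_0$ is at most $y_1\theta_1=y\theta\,g(E_0)h(E_0)$.

Averaging over $E_0$ and using (6) gives $\mathbb E[XD(X)]\le y\theta$. The truncated and untruncated staircases differ with probability at most $(1-1/e)^k$, so letting $k\to\infty$ completes the proof. $\square$

**Remark (Lipschitz Revenue).** The constant does not depend on the jumps in $D$. Extend $D$ by $D(1)$ above $1$, and let $\tilde D(x)$ be its average over $[x,x+\eta]$. Then $\tilde D$ is non-increasing, $\tilde D\le D$, and $\tilde D$ on $[x,1]$ is determined by $D$ on $[x,1]$. Its revenue function is $(1+1/\eta)$-Lipschitz, and its maximum is smaller by at most $\eta$. With infinite inventory, the same proof gives regret at least $\big(e^{-2}-\frac1{L-1}\big)T$ on instances with $L$-Lipschitz revenue, for every $L>1$.

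## 5. Markdown Pricing When Unimodality May Fail

Throughout this section the inventory is infinite. A seller may consider unimodality likely without being sure of it. **If she insists on regret at most $bT$ for all demand curves, how well can she do on the unimodal ones?**

By Theorem 3, the relevant range is $b\in[e^{-2},1]$. Define
$$A(b)=\max_{\theta,f\in[0,1]}\Big\{b+\theta-(b+\theta f)e^{\theta J(f)}\Big\}.$$
Taking $\theta=0$ shows that $A(b)\ge0$.

**Theorem 4 (Optimal Trade-Off).** *Let $b\in[e^{-2},1]$.*

*(a) There is a markdown policy $\mathcal A$ that satisfies both*
$$\mathrm{Reg}(\mathcal A,\mathcal D,\infty)\le bT+O(T^{3/4}\log^{1/4}T),$$
$$\mathrm{Reg}(\mathcal A,\mathcal U,\infty)\le A(b)T+O(T^{3/4}\log^{1/4}T).$$

*(b) Every markdown policy with $\mathrm{Reg}(\mathcal A,\mathcal D,\infty)\le bT$ has regret at least $A(b)T$ on some constant demand curve. Such a curve has a unimodal, $1$-Lipschitz revenue function.*

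**Proposition 1 (The Frontier in Closed Form).** *We have $A(e^{-2})=e^{-2}$, $A(1)=0$, and $A(b)>0$ for $b<1$. For $e^{-2}<b<1$, the graph of $A$ is traced by $f\in(0,1)$ through*
$$G=f+Y(f)J(f),\qquad\theta=\frac{\ln(1/G)}{J(f)},\qquad b=Y(f)-\theta f,\qquad A=b+\theta-\frac{Y(f)}G.$$

| $f$ | $0$ | $1/(2e)$ | $1/e$ | $e^{-1/2}$ | $\to1$ |
|---|---|---|---|---|---|
| $b$ (arbitrary demand) | 0.135 | 0.157 | 0.255 | 0.492 | 1 |
| $A(b)$ (unimodal revenue) | 0.135 | 0.113 | 0.062 | 0.014 | 0 |

*Table 2. Optimal pairs of regret per round.*

Since $A(b)>0$ for all $b<1$, any policy with regret $o(T)$ on $\mathcal U$ has regret $(1-o(1))T$ on $\mathcal D$. A small concession buys a good deal of protection: accepting about $0.014T$ on unimodal instances halves the worst-case regret.

### 5.1. Proof of Theorem 4(a)

The policy runs Uniform Elimination (Jia et al. 2021) and then switches to Sales Quota instead of committing to the halting price.

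Let $\delta=(\ln T/T)^{1/4}$. Visit the positive prices $p_j=1-j\delta$, $j=0,1,\dots$, in order, for $\lceil\delta^{-2}\ln T\rceil$ rounds each. Let $\hat R_j$ be the average revenue at $p_j$. Halt at the first $j$ with $\hat R_j<\max_{i<j}\hat R_i-2\delta$, or at the last grid price if this never happens. Call the halting price $x=p_j$, and run $\mathrm{SQ}(b,x)$ with horizon $T'$, the number of remaining rounds.

The first phase lasts $O(\delta T)$ rounds, and we may assume $T$ is large enough that $T'\ge T/2$. By Hoeffding's inequality, with probability $1-O(1/T)$ every $\hat R_i$ is within $\delta$ of $R(p_i)$. Assume this event. The first phase and the complementary event together contribute regret $O(\delta T)$.

Monotonicity of $D$ gives $R(p)\le R(p')+(p-p')$ for $p'\le p$. For $p\ge x$, let $p_i$ be the largest grid price not exceeding $p$, so that $R(p)\le R(p_i)+\delta$. If $i<j$, then since the policy did not halt at $j-1$,
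$$R(p_i)\le R(p_{j-1})+4\delta\le R(x)+5\delta.$$
Hence $R(p)\le R(x)+6\delta$ for all $p\ge x$. Lemma 3 covers all prices $p\le x$, and the bound on $\mathcal D$ follows.

Now suppose $R$ is unimodal. If the test caused the halt, then some higher price has revenue strictly above $R(x)$, so $R(p)\le R(x)$ for all $p<x$. Otherwise $x\le\delta$. In both cases $\sup R\le R(x)+6\delta$.

Apply Lemma 2(a) with horizon $T'$, $\tau=0$, $Z=bT'$ and $\theta=D(x)$. The expected revenue of the second phase falls short of $T'R(x)$ by at most
$$T'\max_{f\in[0,1]}\Big\{b+x\theta-(b+x\theta f)e^{\theta J(f)}\Big\}+O(\log T).$$
For fixed $\theta$ and $f$, the expression in braces is affine in $x$. It is at most $0$ at $x=0$ and at most $A(b)$ at $x=1$, so it is at most $A(b)$. $\square$

### 5.2. Proof of Theorem 4(b)

Fix $\theta\in(0,1]$, and run the policy on Bernoulli demand with $D\equiv\theta$. Let $X$ be the price in a uniformly random round, and let $x(f)$ be its non-increasing quantile function. Define
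$$z(f)=b+\theta\int_0^fx(u)\,du.$$
The regret per round is $b+\theta-z(1)$. We will show that $x(f)Y(f)\le z(f)$ whenever $w(f)\ge\theta$. In other words, the policy must respect the quota curve.

Take $y\in(0,1]$ and $\alpha\in[\theta,1]$, and put $F=\mathbb P(X>y)$. Replace the demand on $[0,y]$ by the $(y,\alpha)$-staircase. By non-anticipation, the rounds with price above $y$ are exactly as before. By Lemma 4(b), the expected revenue per round is at most $z(F)-b+(1-F)y\alpha$. The regret per round is at most $b$, so Lemma 4(a) gives
$$z(F)\ge y\Big(\alpha F+\frac\alpha e\ln\frac1\alpha\Big).\tag{7}$$
Applying (7) at $y'$ and letting $y'\uparrow y$ shows that it also holds with $F'=\mathbb P(X\ge y)$ in place of $F$.

Let $f\in(0,1)$ satisfy $w(f)\ge\theta$. The claim is trivial if $x(f)=0$. Otherwise take $y=x(f)$ and $\alpha=w(f)$. Then $F'\ge f$, and
$$z(f)=z(F')-y\theta(F'-f)\ge y\Big(\alpha f+\frac\alpha e\ln\frac1\alpha\Big)=x(f)Y(f).$$
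The inequality uses (7) and $\alpha\ge\theta$, and the last equality is Lemma 1(b).

Let $f_\theta=\min\{f:w(f)\ge\theta\}$ and $\varphi(f)=(b+\theta f)e^{\theta J(f)}$. We have shown that $z'\le\theta z/Y$ almost everywhere on $[f_\theta,1]$. Since also $z(f)\le b+\theta f$, integration gives $z(1)\le\varphi(f)$ for all $f\ge f_\theta$.

For $f\le f_\theta$, we have $Y(f)\le e^{-2}+\theta f\le b+\theta f$. By Lemma 1(c), $\varphi$ is non-increasing there. So $z(1)\le\varphi(f)$ for every $f\in[0,1]$, and the regret per round is at least $b+\theta-\varphi(f)$. Maximizing over $f$ and $\theta$ gives the result. $\square$

### 5.3. Proof of Proposition 1

The objective in the definition of $A$ is $\varphi(1)-\varphi(f)$, with $\varphi$ as in Section 5.2. We use Lemma 1(c) throughout.

If $b=e^{-2}$, then $\varphi\ge\theta$, with equality at $(\theta,f)=(1/e,0)$. So $A(e^{-2})=e^{-2}$. If $b=1$, then $\varphi'\le0$, so $A(1)=0$. If $b<1$ and $0<\theta<1-b$, then $\varphi'(1)>0$, so $A(b)>0$.

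Now let $e^{-2}<b<1$. The objective vanishes if $\theta=0$ or $f=1$. It is non-positive if $\theta=1$, because then $b+f\ge Y(f)$ and $\varphi'\le0$. Also $\varphi'(0)<0$ for $\theta>0$, so $f=0$ is not optimal. Every maximizer is therefore interior and satisfies the first-order conditions
$$b+\theta f=Y(f),\qquad e^{\theta J(f)}\big(f+Y(f)J(f)\big)=1.$$
These are the stated formulas. It remains to check that they make $b$ an increasing bijection from $f\in(0,1)$ onto $(e^{-2},1)$.

For $f\le1/e$, put $u=ef$. Then $b=e^{u-2}\big(1-u+u\ln(1+u)\big)$, whose derivative in $u$ is
$$e^{u-2}\Big((1+u)\ln(1+u)-\frac{u^2}{1+u}\Big).$$
This is positive for $u>0$, because $(1+u)\ln(1+u)\ge u$. For $f\ge1/e$, we have $b=e^{-J}\ln(1+J)/J$, which decreases in $J$ and so increases in $f$. The two expressions agree at $f=1/e$, and the limits at $f=0$ and $f=1$ are $e^{-2}$ and $1$. $\square$

## 6. Conclusion

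For arbitrary non-increasing demand, learning through markdowns lowers the minimax regret per round from $1/e$ to $1/e^2$, and a sales-quota rule attains this value. Preceded by Uniform Elimination, the same rule attains every optimal trade-off between unimodal and arbitrary instances. Three questions remain open.

1. Can the $O(\log T)$ term in Theorem 1 be reduced to $O(1)$?
2. What is the exact constant when revenue is $L$-Lipschitz for a fixed $L$? Our results show only that it tends to $1/e^2$ as $L$ grows.
3. With finite inventory and non-concave revenue, an informed seller may gain by using two prices. Theorem 3 remains a lower bound against this stronger benchmark, but we do not know the optimal constant.
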